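# The space complexity of frequency sums in randomly ordered streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the space needed to approximate $\sum_d g(f_d)$ when a stream with frequencies $f_d$ arrives in random order. The result covers every monotone or unimodal function $g\ge0$, and more generally every function without narrow dips. It holds for any number of passes and is tight up to factors polynomial in $1/\epsilon$ and the logarithm of the stream length. The answer is the value of an explicit maximization over two frequencies.

It follows that random order does not help with the negative moments or any other decreasing sum, but saves an exponential amount of space for some increasing sums. We obtain zero-one laws that differ from those for arbitrary order. We also answer Nelson's question about universal sketches in this model for two natural classes: the monotone functions have a nearly optimal universal sketch, and the unimodal functions do not.

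## 1 Introduction

A *randomly ordered stream* is formed by fixing a *frequency vector* $f\in\mathbb N^n$, making $f_d$ copies of each item $d\in[n]$, and presenting the $N=\sum_d f_d\le m$ copies in uniformly random order. An adversary chooses the frequencies, and only the order is left to chance. Given a function $g\geq0$ with $g(0)=0$, we wish to approximate
$$g(f):=\sum_{d\in[n]}g(f_d)$$
in small space.

When the order is also adversarial, this problem is well understood for large classes of functions [6, 7, 8]. In particular, Braverman and Chestnut [6] expressed the complexity of every decreasing $g$ as the value of an optimization problem involving the stream length. Their obstruction is one rare item hidden among many frequent ones, and their hard streams are carefully ordered. How much of the difficulty belongs to $g$, and how much to the order? To our knowledge, the answer was known only for particular functions, chiefly the positive moments.

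We answer the question for a class that includes all monotone functions, all unimodal functions, and all functions of locally polynomial growth. One formula covers rare and frequent items, and it accounts for the stream length and the number of passes. The effect of random order turns out to be simple for smooth $g$. Finding an item of frequency $y$ among items of a very different frequency $x$ becomes cheaper by a factor of about $\min\{x,y\}$. The hard instances for the negative moments have $y=1$, and those for the large moments have $x=1$. The moments are thus among the functions for which the effect cannot be seen.

Sections 1.1 and 1.2 give the definitions and theorems, and Section 1.3 discusses earlier work. Section 2 derives the zero-one laws and works out examples. Sections 3, 4 and 5 treat the lower bound, the algorithm and universality. Two proofs are completed in the appendices.

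### 1.1 Preliminaries

We assume that $n\le m$, that $m$ exceeds an absolute constant, that $0<\epsilon\le 1/4$, and that $g$ is not identically zero on $[m]$. Let $L=\lceil 10\ln m\rceil$.

A *$(1\pm\epsilon)$-approximation algorithm* must, for every $f$ with $\|f\|_1\le m$, output a value in $(1\pm\epsilon)g(f)$ with probability at least $2/3$. The probability is over the order and the algorithm's coins. All passes see the same order. As in [6], the algorithm knows the length of the stream and has an oracle for $g$, and we do not charge for holding a constant number of values computed from $g$. Our lower bounds allow the same knowledge and free access to random bits.

Call $g$ *$K$-wide*, where $K\geq1$, if for every $x\in[m]$ there is a real interval $J\ni\sqrt x$ of length $6\sqrt L$ such that
$$g(z)\le Kg(x)\quad\text{for all } z\in\mathbb N \text{ with }\sqrt z\in J.$$
In words, $g$ has no deep dip narrower than the sampling error of a frequency. Call $g$ *wide* if this holds for all $m$ with $K=\log^{O(1)}m$.

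Monotone and unimodal functions are $1$-wide, since $J$ can extend downhill from $\sqrt x$. (Monotonicity always refers to the positive integers.) A function is also wide if $g(z)=O(g(x))$ whenever $x\le z\le 2x$, or if $g(z)=O(g(x))$ whenever $x/2\le z\le x$.

We use one concentration bound repeatedly. If $c$ is binomial or Poisson with mean $\mu$ and variance $v$, Bernstein's inequality gives
$$|c-\mu|\le\sqrt{2Lv}+L \tag{1}$$
with probability at least $1-2e^{-L}$. By [16, Theorem 4], the same holds for the number of copies of $d$ in $\theta N$ given positions of the stream, with $\mu=\theta f_d$ and $v=\theta(1-\theta)f_d$. Since $v\le\mu$, inequality (1) implies
$$|\sqrt c-\sqrt\mu|\le3\sqrt L. \tag{2}$$

### 1.2 Our results

For $y$ with $g(y)>0$, let
$$\Delta(y)=\min\{|y-z| : z\in\mathbb N,\ g(z)<(1-\epsilon)g(y)\}.$$
This is the precision to which a frequency near $y$ must be known. It lies in $[1,y]$ because $g(0)=0$. Define
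$$D_\epsilon(y)=\min\{y,\Delta(y)^2\},\qquad D_*(y)=y.$$
For $D=D_\epsilon$ or $D=D_*$, put $\Gamma(x,y)=1+D(y)\big(1-\sqrt{y/x}\big)^2$ and
$$\rho=\max_{x,y\in[m],\ g(y)>0}\ \frac{\min\{n,\ m/x,\ g(y)/g(x)\}}{\Gamma(x,y)}, \tag{3}$$
where $g(y)/0=\infty$. We write $\Gamma_\epsilon,\rho_\epsilon$ and $\Gamma_*,\rho_*$ for the two versions. Note that $1\le\rho_*\le\rho_\epsilon\le n$. Since $1\le D(y)\le y$, we also have
$$\frac{y}{2x}\le\Gamma(x,y)\le 2y^2. \tag{4}$$

**Theorem 1.** *Let $g$ be $K$-wide. On randomly ordered streams:*

1. *every one-pass $(1\pm\epsilon/4)$-approximation algorithm uses $\Omega\big(\epsilon\rho_\epsilon/(K\log^7m)\big)$ bits;*
2. *every $k$-pass $(1\pm\frac12)$-approximation algorithm uses $\Omega\big(\rho_*/(kK\log^7m)\big)$ bits.*

Formula (3) also suggests an algorithm. Its numerator counts the items of frequency $x$ that can accompany an item of frequency $y$ without outweighing it. We can afford to miss roughly the first $D(y)$ copies of that item, because in random order the number missed can be inferred to within about $\sqrt{D(y)}$. So we open a counter at each position with probability about $1/D(y)$.

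A counter opened on an item of frequency $x$ is recognized as useless after about a $(\sqrt x-\sqrt y)^{-2}$ fraction of the stream. Such an item therefore occupies a counter for about a $1/\Gamma(x,y)$ fraction of the time.

Algorithm 1 does this for all $y$ at once, on a set $V$ of items. Let $D_0=2000L^2$, and divide the values $y\in[N]$ with $g(y)>0$ into the classes
$$\mathcal Y_0=\{y:D(y)<D_0\},\qquad \mathcal Y_i=\{y:2^{i-1}D_0\le D(y)<2^iD_0\}\quad(i\ge1).$$
A counter has *age* $\theta$ if it has been open for $\theta N$ positions, counting the opening position and the current one.

> **Algorithm 1.** Keep tables $i=0,\dots,\lceil\lg m\rceil$, each with room for $B$ counters. When a copy of $d\in V$ arrives, do the following in each table $i$.
>
> 1. Mark the copy independently with probability $2^{-i}$.
> 2. If $d$ has a counter, increment it. Otherwise, if the copy is marked, open a counter for $d$ with count $1$.
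> 3. If there are now $B+1$ counters, evict one of least priority. The *priority* of a counter with count $c$ and age $\theta$ is
> $$\max\{g(y):y\in\mathcal Y_i,\ |\sqrt c-\sqrt{\theta y}|\le11\sqrt L\},$$
> or $0$ if there is no such $y$.

Running these tables on random subsets of the items gives the next theorem, which needs no assumption on the shape of $g$.

**Theorem 2.** *For every $g\geq0$, there is a one-pass $(1\pm2\epsilon)$-approximation algorithm for randomly ordered streams that uses $O(\epsilon^{-2}\rho_\epsilon\log^7m)$ bits. With $k\ge2$ passes, $O(\epsilon^{-2}(1+\rho_*/k)\log^7m)$ bits suffice.*

The constants in both theorems are absolute. For wide $g$, the complexity is therefore $\rho_\epsilon$ in one pass and $1+\rho_*/k$ in $k\geq 2$ passes. This holds up to $(\epsilon^{-1}\log m)^{O(1)}$ factors and a constant rescaling of $\epsilon$.

Some hypothesis is needed in Theorem 1. The function $g(x)=x\bmod2$ has $\rho_*=\Omega(n)$, yet it has a polylogarithmic sketch in any order (see, for example, [22]). We do not classify functions with narrow dips, and we do not determine the exact power of $\epsilon$.

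Algorithm 1 consults $g$ while reading the stream. Nelson [21] asked which families of functions have a *universal* sketch, meaning one that is built first and can then be queried for any member of the family. The sketch of [6] is universal for decreasing functions. In random order, universality extends to all monotone functions but fails for unimodal ones.

**Theorem 3.**

1. *For every $R\geq 1$ and $\epsilon$, there is a one-pass sketch of $O(\epsilon^{-2}R\log^7m)$ bits from which a $(1\pm2\epsilon)$-approximation to $g(f)$ can be extracted, with probability at least $2/3$, for any monotone $g$ with $\rho_\epsilon\le R$.*
2. *For infinitely many $n=m$, there is a family of $r=\Omega(m^{1/4}/\sqrt{\log m})$ unimodal functions, each with $\rho_\epsilon=O(\epsilon^{-2})$ for all $\epsilon$, such that any one-pass sketch that is universal for $(1\pm\frac12)$-approximation of the family has $\Omega(r)$ bits.*

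### 1.3 Background

Alon, Matias and Szegedy [1] asked which functions of the frequencies can be approximated in small space. For arbitrary order, Braverman and Ostrovsky [8] gave a zero-one law for increasing functions, and Braverman and Chestnut [6] treated decreasing functions. Braverman, Chestnut, Woodruff and Yang [7] covered all but the "nearly periodic" functions. Universal sketches appear in [6, 7, 9]. The lower bounds in these papers use adversarial orders.

For random order, lower bounds on the moments $F_p=\sum f_d^p$ with $p>2$ were developed in [2, 11]. Lovett and Zhang [20] obtained the right exponent through the *needle problem*, in which one frequent item hides among rare ones. Braverman, Garg, Li, Wang, Woodruff and Zhang [5] removed the remaining logarithm. Random-order algorithms for moments and frequent items appear in [10, 12, 23]. They already use the idea of testing a candidate on a short stretch of the stream.

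Opening counters at random positions is the sample-and-hold method [14, 15]. Our passage from heavy items to sums combines the subsampling of Indyk and Woodruff [17] with the estimator of Duffield, Lund and Thorup [13]. The new parts of the algorithm are the eviction rule and its analysis through (3).

The lower bound uses the information method of Bar-Yossef, Jayram, Kumar and Sivakumar [3] and an inequality of Jayram [18]. That inequality was applied to planted distributions in [4]. Isolating the copies of the hidden item in intervals of unequal length is an idea of Lovett and Zhang [20]. We need three things beyond the needle problem: hiding an item among far more frequent ones, hiding it among items of nearly equal frequency, and hiding its exact count after its identity is known.

## 2 Zero-one laws and the frequency moments

We first apply the theorems, beginning with the setting of [6].

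**Corollary 1.** *Let $g$ be nonincreasing and let $\sigma=\max_{x\in[m]}\min\{n,m/x,g(1)/g(x)\}$. Then $\sigma/2\le\rho_*\le\rho_\epsilon\le\sigma$. In particular, for fixed $p<0$, fixed $\epsilon$ and any fixed number of passes, the random-order complexity of $F_p$ is $\min\{n,m^{-p/(1-p)}\}$ up to logarithmic factors.*

*Proof.* For the upper bound, use $g(y)\le g(1)$ and $\Gamma\ge1$. For the lower bound, take $y=1$, where $\Gamma\le2$. For $F_p$, the terms $m/x$ and $x^{-p}$ balance at $x=m^{1/(1-p)}$. ∎

Up to a constant, $\sigma$ is the parameter of [6] at constant accuracy. So random order saves at most logarithmic factors for any decreasing sum.

Call $g$ *tractable* if it has $(1\pm\epsilon)$-approximation algorithms using $(\epsilon^{-1}\log m)^{O(1)}$ bits for all $n$, $m$ and $\epsilon$.

**Corollary 2.** *A wide function $g$ is tractable in one random-order pass if and only if there is a constant $C$ such that*
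$$g(y)\le\big(\epsilon^{-1}\log(2xy)\big)^C\,\Gamma_\epsilon(x,y)\,g(x)$$
*for all $\epsilon$ and all $x,y\geq1$ with $g(y)>0$. For any fixed number $k\ge2$ of passes, the same statement holds with $\Gamma_*$.*

*Proof.* Sufficiency is Theorem 2. Conversely, if $g$ is tractable, Theorem 1 gives $\rho\le(\epsilon^{-1}\log m)^{C'}$ for all parameters. Take $n=m=\lceil2xy/\epsilon\rceil^{C''}$ with $C''$ large. By (4), $m/(x\Gamma(x,y))$ exceeds this bound on $\rho$. So the minimum in (3) is $g(y)/g(x)$, and the inequality follows. ∎

Say that $g$ is *smooth* if it is positive and $|\log(g(y)/g(x))|=O(|\log(y/x)|)$ for $x,y\ge1$. Then $g$ is wide and $D_\epsilon(y)\ge\Delta(y)=\Omega(\epsilon y)$. Also $\Gamma_*(x,y)=\Theta(y(1+y/x))$ unless $x$ and $y$ are within a factor of two, in which case $g(y)/g(x)=O(1)$. Both laws therefore reduce to
$$g(y)/g(x)\le y\,(1+y/x)\cdot\mathrm{polylog}(xy).$$
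The arbitrary-order law of [7] has $(1+y/x)^2$ on the right, up to subpolynomial factors. The two differ by a factor of about $\min\{x,y\}$.

For example, every smooth $g$ with $x\le g(x)\le x^2$ is tractable in random order. One such function is $x^{(3+\sin\ln\ln x)/2}$, with $g(1)=1$. Its slope on a log-log plot is $(3+\sin\ln\ln x+\cos\ln\ln x)/2$, so it is increasing. The slope exceeds $2.1$ on infinitely many ranges $[x,x^{1+\Omega(1)}]$. By [7, Theorem 2], it has no subpolynomial-space algorithm in arbitrary order.

For a function with jumps, take $g(x)=2^{p\lfloor\lg x\rfloor}$ with $p>2$ and $n=m$. With $q=y/x$, we have $g(y)/g(x)\le(2q)^p$, $\Gamma_\epsilon=\Omega(q)$ and $\Gamma_*=\Omega(q^2)$. These estimates are tight when $x=1$ and $y$ is a power of two near $m^{1/p}$. Hence $\rho_\epsilon=\Theta(m^{1-1/p})$ and $\rho_*=\Theta(m^{1-2/p})$.

In arbitrary order the same function needs $\Omega(m)$ bits in one pass, because the Index problem on $r$ bits needs $\Omega(r)$ bits of one-way communication [19]. Alice inserts a subset of $[m/2]$, and Bob inserts $y-1$ copies of his index, where $y$ is the least power of two with $y^p\ge10m$.

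The table collects the examples for $n=m$ and small constant $\epsilon$, omitting logarithmic factors.

| $g(x)$ | arbitrary order, one pass | random order, one pass | random order, two passes |
|---|---|---|---|
| $x^p$, $p<0$ | $m^{-p/(1-p)}$ | $m^{-p/(1-p)}$ | $m^{-p/(1-p)}$ |
| $2^{p\lfloor\lg x\rfloor}$, $p>2$ | $m$ | $m^{1-1/p}$ | $m^{1-2/p}$ |
| $x^{(3+\sin\ln\ln x)/2}$ | not $m^{o(1)}$ | $1$ | $1$ |

## 3 Lower bounds for randomly ordered streams

We build the hard streams in continuous time. Each item $d\in[s]$ receives a *pattern*, which is a finite subset of $[0,1]$, and the stream lists the items in the order of their points. If the points are independent and uniform given the frequencies, then the stream is randomly ordered. On a stream longer than $m$, we let the algorithm do nothing.

A *background* of rate $\lambda\ge1$ gives the items independent patterns, all of one of the following types.

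- **Type 1.** The pattern is a Poisson process of rate $\lambda$.
- **Type 2.** The item is absent with probability $1/2$. Otherwise its pattern is a Poisson process of rate $\lambda$.
- **Type 3.** Here $\lambda=1$. The item draws one uniform point and keeps it with probability $1/2$.

Fix a time $t\in(0,1]$ and choose $I\in[s]$ uniformly. The distribution $\mathcal D_{a,b}$ replaces the pattern of $I$ by $a$ uniform points in $[0,t]$ and $b$ uniform points in $(t,1]$. If $t=1$, then $b=0$.

The *reference* distribution $\mathcal D_{*,b}$ differs only in the pattern of $I$ in $[0,t]$. That pattern is Poisson of rate $\lambda$ for Type 1 and empty for Types 2 and 3.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $a,b,s\lambda\le m$, and consider a $k$-pass algorithm with $S$ bits, where $k=1$ or $t=1$.*

- *For Type 1, suppose that $\eta=a/(\lambda t)-1$ satisfies $|\eta|\le1/L$, and put $\gamma=1+La\eta^2$.*
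- *For Types 2 and 3, put $\gamma=1+a+La^2/(\lambda t)$.*

*If $s\ge C_0\gamma k(S+L)$, then the algorithm's outputs on $\mathcal D_{a,b}$ and $\mathcal D_{*,b}$ are within total variation distance $1/50$.*

**Outline.** We cover the planted points by short windows, show that each window has little effect, and add up the effects. The difficulty is in Type 2. The set of present items must stay secret, or the planted item is recognized at once. But that secret makes the windows dependent. We first bound the effect of a single window by a disjointness argument. That bound survives when everything outside the window is revealed, including the set of present items. Once this set is revealed, the windows are independent. Appendix A gives the full proof.

**Proof of Theorem 1.** Let $(x,y)$ attain the maximum in (3). Put $D=D_\epsilon(y)$ and $k=1$ for the first claim, and $D=y$ and $\epsilon=1/4$ for the second. Write $\Gamma=\Gamma(x,y)$. If $y>m/4$, then $\rho\le8$ by (4), and there is nothing to prove. So assume $y\le m/4$, and let
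$$s=\left\lfloor\frac{\epsilon}{100KL}\min\Big\{n,\frac mx,\frac{g(y)}{g(x)}\Big\}\right\rfloor .$$
We show that no correct algorithm satisfies $s\ge CL^5\Gamma k(S+L)$, where $C$ is a large constant. Since we may take $S\ge1$, both claims follow. Suppose that some algorithm does.

*The rate.* Let $J\ni\sqrt x$ be the interval from the definition of width. If $1\in J$, take $\lambda=1$ and use Type 3. Otherwise let $\sqrt\lambda>1$ be the midpoint of $J$, and use Type 1 or 2 as specified below. In all cases $|\sqrt\lambda-\sqrt x|\le6\sqrt L$, so $x$ and $\lambda$ are within a factor $49L$ of each other.

By (2), with probability $1-o(1)$ every nonzero background frequency has its square root in $J$. The background then has length at most $49Lsx\le m/2$, and it contributes at most $sKg(x)\le\epsilon g(y)/100$ to the sum.

Put $\Gamma'=1+D(\sqrt\lambda-\sqrt y)^2/\lambda$. Using $D/x\le y/x\le2\Gamma$, we find
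$$\Gamma'\le1+\frac{49LD}{x}\Big(2(\sqrt x-\sqrt y)^2+72L\Big)=O(L^2\Gamma).$$

*The time and the type.* Let $C_1$ be a large constant. If $D\ge y/(2C_1)$, set $t=1$. Otherwise set $t=C_1D/y<1/2$. In both cases $D\le yt\le2C_1D$. Call $a$ *typical* if $|a-yt|\le16\sqrt{yt}$. A typical $a$ is $O(D)$.

If $|y/\lambda-1|\le1/(2L)$ and $D\ge(64L)^2$, then $\lambda>1$ and we use Type 1. For typical $a$,
$$|\eta|\le|y/\lambda-1|+32/\sqrt D\le1/L,$$
and $\gamma=O\big(L+LD(y/\lambda-1)^2\big)=O(L\Gamma')$.

In all other cases we use Type 2 or 3, and a typical $a$ has $\gamma=O(LD(1+y/\lambda))$. If $|y/\lambda-1|>1/(2L)$, then $1+y/\lambda=O\big(L^2(1-\sqrt{y/\lambda})^2\big)$. If not, then $D=O(L^2)$ and $y/\lambda\le2$. Either way $\gamma=O(L^3\Gamma')$.

Thus $\gamma=O(L^5\Gamma)$, and Lemma 1 applies to every typical $a$, with a background that does not depend on $a$.

*The case $t=1$.* This case includes the second claim. Both $\mathcal D_{y,0}$ and $\mathcal D_{*,0}$ are randomly ordered. With probability $1-o(1)$, the first has $g(f)\ge g(y)$, the second has $g(f)\le\epsilon g(y)/100$, and both have length at most $m$. A correct algorithm therefore has output distributions at distance at least $1/3-o(1)$. This contradicts Lemma 1.

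*The case $t<1$.* Now $k=1$ and $D=\Delta(y)^2$. Choose $z$ with $|z-y|=\Delta(y)$ and $g(z)<(1-\epsilon)g(y)$. Then $y/2\le z\le2y\le m/2$.

For $v\in\{y,z\}$, give $I$ exactly $v$ uniform points in $[0,1]$. The stream is randomly ordered, and it is the mixture of the $\mathcal D_{v-b,b}$ over $b\sim\mathrm{Bin}(v,1-t)$. By Chebyshev's inequality, $v-b$ is typical with probability at least $0.99$. So the output is within distance $0.03$ of the output on the same mixture of the $\mathcal D_{*,b}$.

The distance between $\mathrm{Bin}(j,1-t)$ and $\mathrm{Bin}(j+1,1-t)$ is at most the largest atom of the former, which is $O(1/\sqrt{jt})$. The laws of $b$ for $v=y$ and $v=z$ are therefore at distance $O(\Delta(y)/\sqrt{yt})=O(C_1^{-1/2})\le0.02$.

The two outputs are thus within distance $0.08$. But with probability $1-o(1)$, one sum is at least $g(y)$ and the other is at most $(1-0.99\epsilon)g(y)$. A $(1\pm\epsilon/4)$-approximation separates these values, which is a contradiction. ∎

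## 4 Correctness of the algorithm

Fix $V\subseteq[n]$ and $\alpha\in(0,1]$, and write $g(V)=\sum_{d\in V}g(f_d)$. Call a value $y\in[N]$ *heavy* if $g(y)>\alpha g(V)$, whether or not it occurs as a frequency. The definition of $\rho$ says that
$$\frac1{\Gamma(x,y)}\le\rho\left(\frac1n+\frac xm+\frac{g(x)}{g(y)}\right).$$
Summing over the items gives the inequality on which the analysis rests:
$$\sum_{d\in V,\ f_d>0}\ \max_{y\text{ heavy}}\frac1{\Gamma(f_d,y)}\le\frac{3\rho}\alpha. \tag{5}$$

We take $B=\lceil C_2L^3\rho/\alpha\rceil$ for a large constant $C_2$. With probability $1-O(m^{-7})$, inequalities (1) and (2) hold for every item and every run of consecutive positions. This event is included in the probability bounds below.

**Lemma 2.** *With probability $1-O(m^{-6})$, no counter of priority greater than $\alpha g(V)$ is ever evicted. Moreover, each item of $V$ whose frequency is a heavy value in $\mathcal Y_i$ receives a counter in table $i$ and keeps it to the end. The counter opens at the item's first copy if $i=0$, and within its first $2^iL$ copies otherwise.*

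*Proof.* Fix a table $i$ whose class contains a heavy value. For $d\in V$ with $f_d>0$, let
$$\ell_d=\max_{y\in\mathcal Y_i\text{ heavy}}\frac{196L}{(\sqrt{f_d}-\sqrt y)^2}\in[196L/N,\infty].$$
Suppose that a counter for $d$, of age $\theta$, has priority greater than $\alpha g(V)$. By (2), some heavy $y\in\mathcal Y_i$ satisfies $\sqrt\theta\,|\sqrt{f_d}-\sqrt y|\le14\sqrt L$. Hence $\theta\le\ell_d$.

Generate the order by giving the copies independent uniform times in $[0,1]$. Apply a Chernoff bound to the intervals whose endpoints are multiples of $1/N$. It shows that, with probability $1-O(m^{-8})$, every subinterval of length $u\ge100L/N$ contains at least $uN/2$ copies. On this event, the counter above was opened at most $2\ell_d$ time units ago. So $d$ has a marked copy in $[\tau-3\ell_d,\tau]$, where $\tau$ is the current time rounded up to a multiple of $1/N$.

For fixed $\tau$, the events "$d$ has a marked copy in $[\tau-3\ell_d,\tau]$" are independent over $d$. Since $2^{-i}\le D_0/D(y)$ on $\mathcal Y_i$, the event for $d$ has probability at most
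$$\min\{1,\ 3\cdot2^{-i}f_d\ell_d\}\le\max_{y\text{ heavy}}\min\left\{1,\frac{O(L^3)}{\Gamma(f_d,y)-1}\right\}\le\max_{y\text{ heavy}}\frac{O(L^3)}{\Gamma(f_d,y)}.$$
By (5) and a Chernoff bound, more than $B$ of these events occur with probability at most $e^{-L}$. Take a union bound over $i$ and $\tau$. Then no table ever holds $B+1$ counters of priority greater than $\alpha g(V)$, which proves the first claim.

If $f_d=y\in\mathcal Y_i$ is heavy, then by (2) any counter for $d$ in table $i$ always has priority at least $g(y)$. It is therefore never evicted. In table $0$ every copy is marked. For $i\ge1$ we have $2^iL\le D(y)/(1000L)\le y$, and one of the first $2^iL$ copies is marked except with probability $e^{-L}$. ∎

In one pass we must also infer values from incomplete counts. Appendix B gives the rule and proves the next lemma.

**Lemma 3.** *Let $D=D_\epsilon$. From the final tables one can compute numbers $\hat w_d\geq0$, equal to $0$ for items without a counter, such that with probability $1-O(m^{-6})$ the following hold for every $d\in V$:*

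- *(a) if $g(f_d)>\alpha g(V)$, then $\hat w_d\ge(1-\epsilon)g(f_d)$;*
- *(b) if $\hat w_d>\alpha g(V)$, then $\hat w_d\le g(f_d)$.*

**Proof of Theorem 2.** Let $M=2^{\lceil\lg n\rceil}$, and draw pairwise independent $\xi_d$ uniformly from $\{1/M,2/M,\dots,1\}$. Put $\kappa=1000/\epsilon^2$ and $\alpha=1/(1600\kappa L)$. Run Algorithm 1 on each of the sets
$$V_j=\{d:2^{-j-1}<\xi_d\le2^{-j}\},\qquad 0\le j\le\lg M.$$
These sets partition $[n]$, so Lemma 3 supplies one vector $\hat w$. For a nonnegative vector $w$, define
$$G_T(w)=\sum_{d:\ w_d\ge\xi_dT}\max\{w_d,T\}.$$
The algorithm outputs $G_T(\hat w)$ for the largest $T\in2^{\mathbb Z}$ with $G_T(\hat w)\ge\kappa T$. It outputs $0$ if there is no such $T$.

There are $O(L^2)$ tables, each with $O(\epsilon^{-2}\rho L^4)$ counters of $O(L)$ bits. The parameter $\rho$, the priorities and the $\hat w_d$ can be computed by enumeration when needed. This gives the space bound.

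Let $w_d=g(f_d)$ and $G=g(f)$. If $G=0$, then $\hat w=0$ by (b), and the output is correct. Otherwise let $T_0$ be the power of two in $(G/(8\kappa),G/(4\kappa)]$.

By Markov's inequality, $\sum_j2^jg(V_j)\le100LG$ with probability at least $0.99$. In that event, $\xi_dT>\alpha g(V_j)$ for all $d\in V_j$ and $T\ge T_0$. Properties (a) and (b) then give, term by term,
$$G_T((1-\epsilon)w)\le G_T(\hat w)\le G_T(w)\qquad(T\ge T_0).$$

For any fixed nonnegative $w'$, the mean of $G_T(w')$ lies in $[\|w'\|_1-T,\|w'\|_1]$ and its variance is at most $T\|w'\|_1$. We apply Chebyshev's inequality in two ranges.

- For $T\ge2G/\kappa$, we have $P(G_T(w)\ge\kappa T)\le4G/(\kappa^2T)$. These probabilities sum to at most $4/\kappa$.
- There are at most four powers of two in $[T_0,2G/\kappa)$. For each of them, $G_T(w)$ and $G_T((1-\epsilon)w)$ each deviate from their means by $\epsilon G/2$ with probability at most $8/(\kappa\epsilon^2)=0.008$.

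Outside these events, every $T$ in the second range has $G_T(\hat w)\in(1\pm2\epsilon)G$. In particular $G_{T_0}(\hat w)\ge G/2\ge\kappa T_0$, so the chosen $T$ is in that range. The total failure probability is below $0.1$.

For $k\ge2$ passes, use $D=D_*$. Let $r$ be the largest power of two not exceeding $\min\{k/2,n\}$, and split the items into $r$ groups with an $L$-wise independent hash function. A sum of $L$-wise independent $[0,1]$-valued variables with mean $\mu$ has $L$th moment at most $(\mu+L)^L$. So with high probability each group's share of the sum (5) is $O(\rho_*/(r\alpha)+L)$. Lemma 2 then holds for each group with $B=O(L^3(1+\rho_*/k)/\alpha)$, where heaviness still refers to the whole of $V_j$.

Process the groups in turn, using two passes for each. The first pass runs the tables, and the second counts exactly the items that were left with a counter. Between groups, retain for each $V_j$ the $\lceil1/\alpha\rceil$ counted items with the largest $g(f_d)$. These include every item of heavy frequency seen so far. The exact values satisfy (a) and (b), and the argument above applies. ∎

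## 5 Universal sketches

**Proof of Theorem 3, part 1.** Use the one-pass algorithm of Theorem 2 with $R$ in place of $\rho$. Give each table room for $2B$ counters, and replace the priority by $(\sqrt c+3\sqrt L)^2/\theta$. Nothing now depends on $g$ until the stream has ended. By (2), a counter's priority is always at least the frequency of its item. It suffices to obtain (a) and (b) of Lemma 3.

Let $g$ be nondecreasing, and let $y$ be the least heavy value in $\mathcal Y_i$. Consider a counter in table $i$ with priority at least $y$, and let $x$ be the frequency of its item. At most $1/\alpha$ items have $x\ge y$, since such frequencies are heavy. If $x<y$, then $\sqrt\theta(\sqrt y-\sqrt x)\le6\sqrt L$, and the proof of Lemma 2 shows that there are at most $B$ such counters.

Hence no item with a heavy frequency in $\mathcal Y_i$ is evicted from table $i$. The tables with $i\ge1$ report as in Appendix B, with the same proof. Table $0$ reports $g(c)$ for every counter. This never exceeds $g(f_d)$, and it is exact for heavy frequencies in $\mathcal Y_0$.

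Now let $g$ be nonincreasing. If any value is heavy, then $1$ is heavy. Since $\Gamma(x,1)\le2$, inequality (5) shows that at most $6R/\alpha\le B$ items of $V$ occur in the stream. So we report the exact values from table $0$ if it has never evicted a counter, and otherwise we report nothing. ∎

The second part rests on the following observation. An algorithm can inspect the items one after another and retain the few that matter for a given $g$. A universal sketch would have to retain all of them.

**Proof of Theorem 3, part 2.** Given $r$, set
$$H=10r,\qquad \ell=\lceil\ln H\rceil,\qquad w=Hr\ell,\qquad X=rw\ell,\qquad m=2rX=20r^4\ell^2.$$
Then $w^2=HX$. For $j\in[r]$, let $x_j=X+jw\ell$ and
$$g_j(x)=\max\{1,He^{-|x-x_j|/w}\}\qquad(x\ge1).$$
Each $g_j$ is unimodal, and $\ln g_j$ is $(1/w)$-Lipschitz on the positive integers.

Suppose that $g_j(y)/g_j(x)>e$. Then $X\le y\le3X$ and $|x-y|>w$, so $|1-\sqrt{y/x}|\ge w/(8X)$. Also $\Delta(y)\ge\min\{y,\epsilon w\}$, so $D_\epsilon(y)\ge\epsilon^2X$. It follows that $\Gamma_\epsilon(x,y)\ge\epsilon^2H/64$. Since $g_j(y)/g_j(x)\le H$ for all $x$ and $y$, we get $\rho_\epsilon\le64/\epsilon^2$.

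Now let Alice hold $A\subseteq[r]$. She sketches a randomly ordered stream with $x_j$ copies of each $j\in A$, and sends the sketch and the length to Bob. We have $g_j(f)\ge10r$ if $j\in A$, and $g_j(f)\le r$ otherwise. So Bob can solve Index, and the sketch has $\Omega(r)-O(\log m)=\Omega(r)$ bits. ∎

## References

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

[2] A. Andoni, A. McGregor, K. Onak, R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

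[5] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[6] V. Braverman, S. R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. arXiv:1408.5096.

[7] V. Braverman, S. R. Chestnut, D. P. Woodruff, L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016; arXiv:1601.07473.

[8] V. Braverman, R. Ostrovsky. Zero-one frequency laws. STOC 2010.

[9] V. Braverman, R. Ostrovsky, A. Roytman. Zero-one laws for sliding windows and universal sketches. APPROX/RANDOM 2015.

[10] V. Braverman, E. Viola, D. P. Woodruff, L. F. Yang. Revisiting frequency moment estimation in random order streams. ICALP 2018.

[11] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

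[12] E. D. Demaine, A. López-Ortiz, J. I. Munro. Frequency estimation of Internet packet streams with limited space. ESA 2002.

[13] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.

[14] C. Estan, G. Varghese. New directions in traffic measurement and accounting. SIGCOMM 2002.

[15] P. B. Gibbons, Y. Matias. New sampling-based summary statistics for improving approximate query answers. SIGMOD 1998.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

[17] P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[18] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX/RANDOM 2009.

[19] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

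[20] S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS 2023; arXiv:2301.05658.

[21] J. Nelson. Universal sketching. Open Problems in Sublinear Algorithms, Problem 30 (Kanpur, 2009).

[22] S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

[23] D. P. Woodruff, S. Zhou. Separations for estimating large frequency moments on data streams. arXiv:2105.03773.

## A Proof of Lemma 1

Let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance. It is jointly convex and at most the relative entropy. The distance $h$ embeds isometrically in Hilbert space, and the total variation distance is at most $\sqrt2\,h$.

Fix the algorithm's coins. Include the pass number and the position in its state, so that a state in a given pass has $O(S+L)$ bits.

**Removing the late points.** For Types 2 and 3, delete the $b$ points of $I$ after time $t$, but add $b$ to the length announced to the algorithm.

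For Type 1, the total number of points after $t$ has the same law in both distributions, and it is independent of $I$ and of the points in $[0,t]$. Condition on this number, delete all points after $t$, and add their number to the announced length.

In each case the original output is a fixed randomized function of four things: $I$, the announced length, the state at time $t$ of the last pass, and the undeleted patterns after $t$. It suffices to compare the laws of this tuple.

**One window.** Fix disjoint intervals $W_1,\dots,W_r\subseteq[0,t]$, called windows. Give each background item a *label*. For Type 1 the label is constant. For Type 2 it records whether the item is present. For Type 3 it records which window, if any, contains the point that the item drew.

For a window $W$, let $\Pi_W$ consist of the numbers of points inside and outside $W$, together with the states on entering and leaving $W$ in each pass. When all $s$ items follow the background, both counts have mean at most $m$. So $\Pi_W$ has entropy at most some $Q=O(k(S+L))$.

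Let $X_d$ be the pattern of $d$ in $W$, and let $Y_d$ be its label and its pattern outside $W$. The value of $\Pi_W$ determines the announced length. Each value of $\Pi_W$ therefore corresponds to a rectangle: one condition on $X=(X_d)_d$ and one on $Y=(Y_d)_d$.

We will choose auxiliary variables $U_d$ so that the triples $(X_d,Y_d,U_d)$ are i.i.d., and so that given $U_d=u$ the pair $(X_d,Y_d)$ has a product law $\mu_u\otimes\nu_u$. For any laws $\mu,\nu$, let $P_{\mu,\nu}$ be the law of $(I,(U_d)_{d\ne I},\Pi_W)$ when $(X_I,Y_I)\sim\mu\otimes\nu$ and the other items follow the background. We identify a value with its point mass. Three facts hold.

**(F1)** With the expectation over one background item,
$$E\,h^2(P_{X_1,\nu_{U_1}},P_{\mu_{U_1},\nu_{U_1}})\le Q/s,\qquad E\,h^2(P_{\mu_{U_1},Y_1},P_{\mu_{U_1},\nu_{U_1}})\le Q/s.$$
Indeed, the $X_d$ are independent given $U=(U_d)_d$, so the mutual informations satisfy $\sum_d\mathsf I(X_d;\Pi_W\mid U)\le Q$. The average term is the expected relative entropy between the first pair of laws. The second inequality is symmetric.

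**(F2)** $h(P_{\mu,\nu},P_{\mu',\nu'})=h(P_{\mu,\nu'},P_{\mu',\nu})$. Given $I$ and $(U_d)_{d\neq I}$, the vectors $X$ and $Y$ are independent. So the probability of a rectangle is a factor depending on $\mu$ times a factor depending on $\nu$.

**(F3)** The distance $h(P_{\mu,\nu},P_{\mu',\nu})$ does not change if all of $Y$ is appended to the tuple. Given the tuple, $Y$ has its law given $I$ and $(U_d)_{d\neq I}$, conditioned on its side of the rectangle. This conditional law does not depend on $\mu$.

Let $\mu_*\otimes\nu_*$ be the reference law of the pattern of $I$. The label of $I$ does not affect $P_{\mu,\nu}$. For a pattern $\pi\subset W$, define
$$\delta_W(\pi)=h^2(P_{\pi,\nu_*},P_{\mu_*,\nu_*}).$$

For Type 1, take $U_d$ constant. Then (F1) gives
$$E\,\delta_W(\pi)\le Q/s\quad\text{when $\pi$ is Poisson of rate $\lambda$ on $W$.} \tag{6}$$

For Types 2 and 3, we claim that if $|W|\le1/\lambda$, then
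$$E\,\delta_W(\pi)=O\!\left(\frac{Q}{s\lambda|W|}\right)\quad\text{when $\pi$ is one uniform point of $W$.} \tag{7}$$

For Type 3, let $U_d$ be the label. With probability $|W|$ the label is $W$. In that case the outside pattern is empty, and $X_d$ is equally likely to be empty or one uniform point. Now (F1) and the triangle inequality give (7).

For Type 2, let $U_d$ consist of a fair coin, together with the label on heads and $X_d$ on tails. Let $\nu^0=\nu_*$ and $\nu^1$ be the laws of $Y_d$ for an absent and a present item.

The events "heads, present, $|X_d|=1$" and "heads, present, $X_d=\emptyset$" have probabilities at least $\lambda|W|/(4e)$ and $1/(4e)$. By (F1) and the triangle inequality,
$$E\,h^2(P_{\pi,\nu^1},P_{\emptyset,\nu^1})=O\big(Q/(s\lambda|W|)\big).$$
The events "tails, $X_d=\emptyset$, absent" and "tails, $X_d=\emptyset$, present" each have probability at least $1/(4e)$. By (F1), convexity and the triangle inequality,
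$$h^2(P_{\emptyset,\nu^1},P_{\emptyset,\nu^0})=O(Q/s).$$
Finally, (F2) gives $h(P_{\pi,\nu^0},P_{\emptyset,\nu^1})=h(P_{\pi,\nu^1},P_{\emptyset,\nu^0})$. Hence
$$h(P_{\pi,\nu^0},P_{\emptyset,\nu^0})\le h(P_{\pi,\nu^1},P_{\emptyset,\nu^1})+2h(P_{\emptyset,\nu^1},P_{\emptyset,\nu^0}),$$
which proves (7).

**Many windows.** Define the *view* to consist of $I$, the labels of the other items, all patterns outside the windows, and $\Pi_{W_1},\dots,\Pi_{W_r}$. The view determines the tuple that we need to compare.

Fix patterns $\pi_j\subset W_j$. For $A\subseteq[r]$, let $R_A$ be the law of the view when $I$ has pattern $\pi_j$ in $W_j$ for each $j\in A$ and follows the reference elsewhere. We claim that
$$h^2(R_{[r]},R_\emptyset)\le4\sum_{j=1}^r\delta_{W_j}(\pi_j). \tag{8}$$

Take $W=W_j$ in the preceding discussion. The view is a function of $(I,Y,\Pi_{W_j})$, because these data allow us to run the algorithm everywhere outside $W_j$. So (F3) gives $h^2(R_{\{j\}},R_\emptyset)\le\delta_{W_j}(\pi_j)$.

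The law of the first three components of the view does not depend on $A$. Given these components, the contents of the windows are independent. Prescribing all of the $\Pi_{W_j}$ imposes a separate condition on each window. Therefore, for disjoint $A$ and $A'$, the densities satisfy $R_AR_{A'}=R_{A\cup A'}R_\emptyset$, and so
$$h(R_A,R_{A'})=h(R_{A\cup A'},R_\emptyset).$$

We finish with Jayram's argument [18]. Let $A_1,\dots,A_q$ be disjoint, with $q$ even. The Hilbert space inequality $\sum_{j<l}\|v_j-v_l\|^2\le q\sum_j\|v_j-v_0\|^2$ gives
$$\sum_{j<l}h^2(R_{A_j\cup A_l},R_\emptyset)\le q\sum_jh^2(R_{A_j},R_\emptyset).$$
A random perfect matching contains each pair with probability $1/(q-1)$. So the sets can be merged in pairs while multiplying $\sum_jh^2(R_{A_j},R_\emptyset)$ by at most $q/(q-1)$. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, we obtain (8).

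**Choosing the windows for Types 2 and 3.** We may assume $a\geq1$. Let $p_1,\dots,p_a$ be the planted points in $[0,t]$. Let $W_j$ be the largest dyadic subinterval of $[0,t]$ that has length at most $1/\lambda$ and contains $p_j$ but no other planted point.

These windows are disjoint. Moving the points within their windows does not change the windows. So, given the windows, the points are independent and uniform in them. By maximality,
$$\frac1{|W_j|}\le\frac1t+2\lambda+\sum_{l\ne j}\frac2{|p_j-p_l|}.$$

With probability at least $0.999$, all the distances $|p_j-p_l|$ are at least $t/(1000a^2)$. The expectation of $1/|p_j-p_l|$ restricted to this event is $O(L/t)$. By Markov's inequality, $\sum_j1/(\lambda|W_j|)=O(\gamma)$ with probability at least $0.998$. For any windows satisfying this bound, (7) and (8) give $E\,h^2(R_{[a]},R_\emptyset)=O(\gamma Q/s)$.

**Choosing the windows for Type 1.** Cut $[0,t]$ into $r=2+\lceil La\eta^2\rceil=O(\gamma)$ equal windows. The number $c$ of planted points in a window is binomial with mean $\bar c=a/r$. The reference count is Poisson with mean $\bar c/(1+\eta)$. Given the count, the points are uniform under both laws.

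Write $\mathrm{Po}_\mu$ for the Poisson mass function. By Stirling's formula and $r\geq2$,
$$\frac{P(\mathrm{Bin}(a,1/r)=c)}{\mathrm{Po}_{\bar c}(c)}=\frac{\mathrm{Po}_{a-\bar c}(a-c)}{\mathrm{Po}_a(a)}=O(1).$$
If $|c-\bar c|\le\sqrt{2L\bar c}+L$, then $\bar c\eta^2\le1/L$ and $|\eta|\le1/L$ give
$$\ln\frac{\mathrm{Po}_{\bar c}(c)}{\mathrm{Po}_{\bar c/(1+\eta)}(c)}\le(c-\bar c)\eta+\frac{\bar c\eta^2}{1+\eta}=O(1).$$
So on this range of $c$, the planted pattern in a window has bounded density with respect to the reference.

By (1), all windows are in this range with probability at least $0.998$. By (6) and (8), the expectation of $h^2(R_{[r]},R_\emptyset)$ restricted to that event is $O(rQ/s)=O(\gamma Q/s)$. Only the marginal law of each $\pi_j$ is used here, so their dependence does not matter.

**Conclusion.** For every type, the output derived from $R_\emptyset$ is the output on $\mathcal D_{*,b}$, whatever the windows are. Averaging over the windows and the planted points, the two outputs are within total variation distance $0.002+O(\sqrt{\gamma Q/s})$. This is at most $1/50$ when $C_0$ is large enough. ∎

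## B Details of the algorithm

At the end of the stream, a counter with count $c$ and age $\theta$ reports a value as follows. Put $\phi=1-\theta$.

- In a table $i\ge1$, it reports the minimum of $g(z)$ over the $z\in[N]$ with $|c-\theta z|\le\sqrt{2L\theta\phi z}+L$. Call these values of $z$ *consistent*. If there are none, it reports nothing.
- In table $0$, it reports $g(c)$ if the table has never evicted a counter. It also reports $g(c)$ if $c\in\mathcal Y_0$, $\phi\le1/2$ and $\phi c\le9L$.

Let $\hat w_d$ be the largest value reported for $d$, or $0$ if there is none.

**Proof of Lemma 3.** Assume the conclusions of Lemma 2, and assume (1) and (2) for all items and runs of positions.

*Tables $i\ge1$.* The true frequency is consistent, so no report exceeds $g(f_d)$. This gives (b).

For (a), let $f_d=y\in\mathcal Y_i$ be heavy, and write $D=D(y)\ge2000L^2$. Fewer than $2^iL\le D/(1000L)$ copies of $d$ precede its counter. Applying (2) to the first $\phi N$ positions gives
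$$\phi y\le\frac{2D}{1000L}+18L\le\frac{11D}{1000L}.$$
In particular $\theta\ge1/2$. A consistent $z$ satisfies $|\sqrt z-\sqrt y|\le6\sqrt{L/\theta}\le\sqrt y$, and hence
$$|z-y|\le\frac{\sqrt{2L\phi}\,(\sqrt z+\sqrt y)+2L}{\theta}\le6\sqrt{2L\phi y}+4L\le0.98\sqrt D<\Delta(y).$$
So $g(z)\ge(1-\epsilon)g(y)$, which proves (a).

*Table $0$, property (a).* Let $f_d=y\in\mathcal Y_0$ be heavy. Its counter opens at the first copy and is never evicted, so $c=y$. Applying (2) to the positions before that copy gives $\phi y\le9L$. If $y\ge18L$, then $\phi\le1/2$ and $g(y)$ is reported.

If $y<18L$, then (4) and (5) show that at most $6y^2\rho/\alpha\le B$ items of $V$ occur in the stream. The table never evicts a counter, and again $g(y)$ is reported.

*Table $0$, property (b).* If the table has never evicted a counter, all of its counts are exact. Otherwise, suppose that a counter for $d$ reports $g(c)>\alpha g(V)$. Then $c$ is a heavy value in $\mathcal Y_0$, with $\phi\le1/2$ and $\phi c\le9L$. Using (2) and $\theta^{-1/2}\le1+\phi$, we get
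$$\sqrt c\le\sqrt{f_d}\le(1+\phi)(\sqrt c+3\sqrt L)\le\sqrt c+8\sqrt L.$$
So at every moment, any counter for $d$, with count $c'$ and age $\theta'$, satisfied $|\sqrt{c'}-\sqrt{\theta'c}|\le11\sqrt L$. Its priority was therefore at least $g(c)$, and by Lemma 2 it was never evicted. The counter has thus been open since the first copy of $d$, and $c=f_d$. ∎
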